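# QUADRATIC CONVERGENCE FOR $l_p$ PROBLEMS, $1<p<2$, WITHOUT NONDEGENERACY AND AT THE COST OF $O(m+\log\log(1/\epsilon))$ DENSE LEAST-SQUARES SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<2$ the function $\|A^Tx-b\|_p^p$ need not be twice differentiable where a residual vanishes. The method of Y. Li [*SIAM J. Optim.*, 3 (1993), pp. 609–629] was proved to converge under a linear independence condition, and to converge superlinearly when the solution has no zero residual. This paper presents a reweighted least-squares method that converges globally and Q-quadratically without either condition. Let $p$ be fixed and let $A\in\Re^{n\times m}$ have rank $n$. In exact real arithmetic with powers, the method reaches relative error $\epsilon$ in $O(mn^2(m+\log\log(1/\epsilon)))$ operations, whatever the entries of $A$ and $b$. When $L=\log_2(2m/\epsilon)\le m$, it solves only $O(m^\kappa L^{1-\kappa})$ least-squares problems, where $\kappa=(2-p)/(2+p)$. The best earlier count in terms of $m$ is $O(m^\kappa L)$. An example with $p=6/5$ shows that the term $\log\log(1/\epsilon)$ is necessary for methods built from arithmetic operations and radicals.

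**Key words.** discrete estimation, $l_p$ regression, IRLS method, Newton method, zero residuals, quadratic convergence, complexity

**AMS subject classifications.** 65K05, 65Y20, 90C25

## 1. Introduction

We consider the discrete estimation problem

$$\min_{x\in\Re^n}\ \psi(x)=\|A^Tx-b\|_p^p,\qquad 1<p<2, \tag{1.1}$$

where $A=[a_1,\dots,a_m]\in\Re^{n\times m}$ has rank $n$ and $b$ is not in the range of $A^T$. These are the standing assumptions of Li [14]. They imply that $m>n$, that the solution $x^*$ is unique, and that $\psi^*=\psi(x^*)>0$.

The classical iteratively reweighted least-squares (IRLS) method for (1.1) converges linearly [17]. Li [14] analyzed two faster methods, IRLSL and GNCS. Both converge to $x^*$ if the columns $a_i$ with zero residual at the limit point are linearly independent [14, Thm. 4.3]. If no residual vanishes at $x^*$, the first converges quadratically and the second superlinearly. No rate is given when zero residuals occur, and there is no bound on the work that precedes the fast phase. De Diego et al. [7] recently proved global and quadratic convergence of a related primal-dual Newton method for the discrete $p$-Laplacian, but for a regularized objective.

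Other work bounds the total cost of finding $x$ with $\psi(x)\le(1+\epsilon)\psi^*$. Put

$$L=\log_2(2m/\epsilon),\qquad \kappa=\frac{2-p}{2+p}<\frac13 .$$

Bubeck, Cohen, Lee, and Li [5] use $O(m^{1/p-1/2}L^{O(1)})$ weighted least-squares solves. Adil, Kyng, Peng, and Sachdeva [1], [2] reduce this to $O(m^\kappa L)$, the case $p<2$ following by duality. Ene, Nguyen, and Vladu [9] obtain the same power of $m$ with an IRLS method. Lewis weights and sampling replace powers of $m$ by powers of $n$ [10], [11]. All these bounds grow at least linearly in $L$.

This paper improves both the local and the global theory with one method, which has the following properties.

1. It converges globally and Q-quadratically, however many residuals vanish at $x^*$ and however their columns are related (Theorems 4.1 and 4.3).

2. It reaches relative error $\epsilon$ in
$$O\big(mn^2\,[\,m^\kappa\min\{L,m\}^{1-\kappa}+\log L\,]\big) \tag{1.2}$$
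operations. For $L\le m$ it solves $O(m^\kappa L^{1-\kappa})$ least-squares problems (Theorem 4.2).

3. For rational $p$ and integer data bounded by $U\ge4$, it finds the exact signs and zeros of the optimal residual in $O(mn^2(m+\log\log U))$ operations (Corollary 4.4).

A dense least-squares solve costs $O(mn^2)$ operations. Thus, beyond an overhead of $O(m)$ solves, (1.2) charges a constant number of solves for each doubling of the number of correct digits.

Arithmetic is exact throughout. An operation is one of $+,-,\times,/$, a comparison, or a power whose exponent comes from a finite list determined by $p$. Constants in $O(\cdot)$ depend only on $p$. They are large and become unbounded as $p\to1$, and the case $p=1$ is not treated. At moderate accuracy, methods based on sampling or fast matrix multiplication [2], [10], [11] can have smaller operation counts than (1.2).

Several ingredients are borrowed. The smoothing in §2 is that of [5]. The recentering procedure in §3 adapts the width reduction technique of [1], [2], [6]. Crossing a gap between magnitudes by a special step is the idea of Vavasis and Ye [16], and updating only some of the weights goes back to Karmarkar [13]. Doubly logarithmic bounds were obtained by Renegar [15] for polynomial zeros and by Ye [18] for quadratic minimization on a ball. What we add is a jump procedure for (1.1) and an analysis that charges the work to the magnitudes of the optimal residuals. Convergence is proved in §4, and two examples are given in §5.

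We close with notation. Let $q=p/(p-1)>2$ and $\nu=p-1\ge1/q$. We write $r=A^Tx-b$, and $r_S$ for the subvector indexed by $S$. Scalar functions act on vectors componentwise, and $\|\cdot\|$ is the 2-norm. A pair $(r,\lambda)$ is *feasible* if $r$ is a residual vector and $A\lambda=0$. The optimal pair is $r^*=A^Tx^*-b$ and $\lambda^*=|r^*|^{\nu}\operatorname{sgn}(r^*)$. Any two feasible pairs satisfy

$$(r-r')^T(\lambda-\lambda')=0. \tag{1.3}$$

## 2. Smoothed problems

Let $f_0(s)=|s|^p/p$ and $g_0=f_0'$. For a *level* $t>0$ define

$$f_t(s)=\begin{cases}\frac12t^{p-2}s^2+(\frac1p-\frac12)t^p,&|s|\le t,\\ f_0(s),&|s|>t,\end{cases}\qquad g_t(s)=f_t'(s)=\max\{|s|,t\}^{p-2}s .$$

The functions $g_t$ and $g_0$ agree at zero and outside $(-t,t)$. Hence a zero residual causes no smoothing error. The error comes from the nonzero optimal residuals below $t$, and we measure it by

$$K(t)=\sum_{i:\,|r_i^*|<t}\big(|r_i^*|/t\big)^{2\nu}.$$

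If $t_{k+1}\le t_k/2$ for all $k$, each index contributes at most a geometric series to $\sum_kK(t_k)$. Since $1-2^{-s}\ge s/2$ on $[0,1]$,

$$\sum_kK(t_k)\le \frac{m}{1-2^{-1/q}}\le2qm. \tag{2.1}$$

Let $f_t^*$ be the convex conjugate of $f_t$. The duality gap is

$$G_t(r,\lambda)=\sum_i\gamma_t(r_i,\lambda_i),\qquad \gamma_t(s,\mu)=f_t(s)+f_t^*(\mu)-s\mu\ge0 .$$

A feasible pair is *centered at* $t$ if $G_t(r,\lambda)\le t^p$. By (1.3), every feasible pair satisfies

$$G_t(r,\lambda^*)+G_t(r^*,\lambda)=G_t(r,\lambda)+G_t(r^*,\lambda^*),\qquad t\ge0. \tag{2.2}$$

We also use the maps

$$u_t(s)=\max\{|s|,t\}^{p/2-1}s,\qquad v_t(\mu)=u_t(g_t^{-1}(\mu))=\max\{|\mu|,t^\nu\}^{q/2-1}\mu .$$

LEMMA 2.1. *Let $t>0$, $s,z,\delta\in\Re$, and $M=\max\{|s|,|z|,t\}$. Then*

$$\tfrac1{2q}M^{p-2}(s-z)^2\le\gamma_t(s,g_t(z))\le2M^{p-2}(s-z)^2, \tag{2.3}$$

$$\tfrac14M^{p-2}(s-z)^2\le(u_t(s)-u_t(z))^2\le4M^{p-2}(s-z)^2, \tag{2.4}$$

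$$|g_t(s)-g_t(z)|\le2M^{p-2}|s-z|, \tag{2.5}$$

$$\gamma_t(z,g_t(z)+\delta)\le\tfrac{3q}2\max\{|z|,t\}^{2-p}\delta^2+\tfrac1{2q}|2q\delta|^q. \tag{2.6}$$

*Proof.* For $0<c\le1$ let $\varphi(s)=\max\{|s|,t\}^{c-1}s$. We claim that

$$cM^{c-1}|s-z|\le|\varphi(s)-\varphi(z)|\le2M^{c-1}|s-z| .$$

The lower bound holds because $\varphi'\ge cM^{c-1}$ almost everywhere on $[-M,M]$. For the upper bound we may assume $s\ge|z|$, so that $\varphi(s)=M^{c-1}s$. If $z\ge0$, use $\varphi(z)\ge M^{c-1}z$. If $z<0$, use $\varphi(s)-\varphi(z)\le2\varphi(s)$.

The choices $c=p/2$ and $c=\nu$ give (2.4) and (2.5). They also give (2.3), since $\gamma_t(s,g_t(z))=\int_z^s(g_t(y)-g_t(z))\,dy$.

The left side of (2.6) is the first-order Taylor remainder of $f_t^*$ at $g_t(z)$. We have $(f_t^*)''(\mu)\le q\max\{|\mu|,t^\nu\}^{q-2}$ almost everywhere. With $P=\max\{|z|,t\}^\nu$, the remainder is therefore at most $\frac q2(P+|\delta|)^{q-2}\delta^2$. If $|\delta|\le P/q$, then

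$$(P+|\delta|)^{q-2}\le3P^{q-2}=3\max\{|z|,t\}^{2-p}.$$

Otherwise $P+|\delta|\le2q|\delta|$. In both cases (2.6) follows. □

LEMMA 2.2. *Let $(r,\lambda)$ be centered at $t$. Put $\Theta=(1+K(t))t^p$ and $M_i=\max\{|r_i|,|r_i^*|,t\}$. Then*

$$\psi(x)-\psi^*\le2mt^p, \tag{2.7}$$

$$\sum_iM_i^{p-2}(r_i-r_i^*)^2\le144q\,\Theta, \tag{2.8}$$

$$G_{t/2}(r,\lambda)=O(\Theta). \tag{2.9}$$

*Proof.* From $f_0\le f_t\le f_0+t^p/2$ we get $\gamma_0\le\gamma_t+t^p/2$. Hence (2.2) gives

$$(\psi(x)-\psi^*)/p=G_0(r,\lambda^*)\le G_0(r,\lambda)\le(1+m/2)t^p\le mt^p,$$

which proves (2.7).

If $|r_i^*|\ge t$, then $\gamma_t(r_i^*,\lambda_i^*)=0$. Otherwise

$$\gamma_t(r_i^*,\lambda_i^*)=\tfrac12t^{2-p}(t^{p-2}r_i^*-\lambda_i^*)^2\le\tfrac12t^{2-p}(\lambda_i^*)^2 .$$

Thus $G_t(r^*,\lambda^*)\le\frac12K(t)t^p$, and all four gaps in (2.2) are at most $\Theta$. By (2.3) and (2.4), any vectors $r',\lambda'$ satisfy

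$$\tfrac1{8q}\|u_t(r')-v_t(\lambda')\|^2\le G_t(r',\lambda')\le8\|u_t(r')-v_t(\lambda')\|^2. \tag{2.10}$$

By the triangle inequality, $\|u_t(r)-u_t(r^*)\|$ and $\|v_t(\lambda)-v_t(\lambda^*)\|$ are at most $6\sqrt{q\Theta}$. Now (2.4) gives (2.8).

Almost everywhere, $0<u_{t/2}'\le\sqrt2\,u_t'$ and $0<v_{t/2}'\le\frac q2v_t'$. So both distances remain $O(\sqrt\Theta)$ when $t$ is replaced by $t/2$. Since $K(t/2)\le4K(t)$, we also have $G_{t/2}(r^*,\lambda^*)=O(\Theta)$. The triangle inequality and (2.10) at level $t/2$ give (2.9). □

## 3. A new algorithm

The method maintains a centered pair while it lowers the level. One procedure restores centering after the level is halved. A second lowers the level rapidly when no optimal residual has magnitude near it.

The first procedure is shown in Fig. 1. Its number of least-squares solves depends on the ratio $G_t/t^p$ and not on $m$.

> *Given a feasible pair $(r,\lambda)$ with $G=G_t(r,\lambda)>t^p$*
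>
> **Step 0** Set $z=g_t^{-1}(\lambda)$, $e=r-z$, $\omega_i=\max\{|z_i|,t\}^{2-p}$, $y=\bar\xi=0$, and
> $$\Delta=G/16,\qquad N=\lceil3(G/t^p)^\kappa\rceil,\qquad\theta=\Delta/(4qN).$$
>
> **Step 1** Set $h_i=\max\{\omega_i,y_i^{q-2}\}$. Find $\hat e=e+A^Td_x$ minimizing $\sum_i\hat e_i^2/h_i$, and let $E$ be the minimum. If $E\le\Delta$, return $(r+A^Td_x,\lambda)$.
>
> **Step 2** Set $\xi_i=\theta\hat e_i/(Eh_i)$, $\tilde y=y+|\xi|$, $\hat y=\min\{\tilde y,(2h)^{1/(q-2)}\}$, and $H=\{i:\hat y_i<\tilde y_i\}$.
>
> **Step 3** If $\|\tilde y_H\|_q^q>\theta$ (a *wide* pass), set $y\leftarrow\hat y$. Otherwise (a *narrow* pass), set $y\leftarrow\tilde y$ and $\bar\xi\leftarrow\bar\xi+\xi$. After the $N$th narrow pass return $(r,\lambda+\bar\xi/(18q^2))$. Otherwise go to Step 1.

FIG. 1. *Procedure* REDUCE.

LEMMA 3.1. REDUCE *solves at most $2N$ least-squares problems and returns a feasible pair with gap at most $(1-1/(2304q^3))G$. Consequently, repeated calls turn a pair centered at $t$ into one centered at $t/2$ with $O((1+K(t))^\kappa)$ solves.*

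*Proof.* The normal equations in Step 1 give

$$A\xi=0,\qquad e^T\xi=\theta,\qquad\sum_ih_i\xi_i^2=\theta^2/E\le\theta^2/\Delta. \tag{3.1}$$

The vectors $y$ and $h$ never decrease, so $E$ never increases.

We first count the wide passes. For $i\in H$ we have $y_i\le2^{-1/q}\tilde y_i$, and hence $|\xi_i|\ge\tilde y_i/(2q)$. In a wide pass, therefore, $\|\xi_H\|\ge\|\xi_H\|_q\ge\theta^{1/q}/(2q)$. Such a pass doubles $h_i$ on $H$, so the next minimum $E'$ satisfies $0<E'\le E-\frac12\sum_H\hat e_i^2/h_i$. Thus

$$\frac1{E'}-\frac1E\ge\frac{E-E'}{E^2}\ge\frac1{2\theta^2}\sum_{i\in H}h_i\xi_i^2\ge\frac{t^{2-p}\theta^{-2/p}}{8q^2}.$$

Since $(4q)^{2/p}\ge q^2$, after $N$ wide passes

$$\frac\Delta E\ge\frac18N^{1+2/p}\Big(\frac{t^p}{\Delta}\Big)^{2/p-1}\ge\frac98,$$

and Step 1 returns. Hence there are at most $2N$ solves.

Next we bound $y$. We have $0\le\hat y_i^{q/2}-y_i^{q/2}\le\frac q2\sqrt{2h_i}\,|\xi_i|$, so (3.1) gives

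$$\|\hat y\|_q^{q/2}\le\|y\|_q^{q/2}+q\theta/\sqrt{2\Delta}.$$

A narrow pass also has $\|\tilde y\|_q^q\le\|\hat y\|_q^q+\theta$. By induction, after $k$ passes of which $l$ are narrow, $\|y\|_q^{q/2}\le kq\theta/\sqrt{2\Delta}+\sqrt{l\theta}$. With $k\le2N$ and $l\le N$, this yields $\|y\|_q^q\le\Delta$ throughout.

Suppose that Step 1 returns. The new residual is $z+\hat e$. By (2.3), its $i$th gap term is at most $\min\{2\hat e_i^2/\omega_i,\,4|\hat e_i|^p\}$. If $h_i\ne\omega_i$, then $h_i=y_i^{q-2}$ and

$$|\hat e_i|^p=(\hat e_i^2/h_i)^{p/2}(y_i^q)^{1-p/2}\le\hat e_i^2/h_i+y_i^q .$$

The new gap is therefore at most $4(E+\|y\|_q^q)\le8\Delta=G/2$.

Suppose that Step 3 returns. Put $\delta=N\theta=\Delta/(4q)$ and $\alpha=1/(18q^2)$. From (3.1) and $|\bar\xi|\le y$,

$$e^T\bar\xi=\delta,\qquad\sum_i\omega_i\bar\xi_i^2\le\frac{\delta^2}\Delta=\frac\delta{4q},\qquad\|\bar\xi\|_q^q\le4q\delta .$$

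By (2.6), the new gap is

$$G-\alpha\delta+\sum_i\gamma_t(z_i,\lambda_i+\alpha\bar\xi_i)\le G-\alpha\delta+\Big(\frac38+8q^2\Big)\alpha^2\delta\le G-\frac{\alpha\delta}2=G-\frac G{2304q^3}.$$

For the last assertion, the initial ratio $G_{t/2}/(t/2)^p$ is $O(1+K(t))$ by (2.9). It decreases geometrically, and a call at ratio $\Gamma>1$ uses at most $8\Gamma^\kappa$ solves. □

We now describe the second procedure. Fix the constants

$$\chi=2600q,\qquad D=6q\chi,\qquad\beta=(44qD^2)^2 .$$

Let $(r^{(0)},\lambda^{(0)})$ be centered at $t$, and put $\rho_i=|r_i^{(0)}|$. The *small* indices are $S=\{i:\rho_i\le\chi t\}$, and $B$ is the complement of $S$. Define

$$\|d\|_+^2=\sum_{i\in B}\rho_i^{p-2}d_i^2,\qquad\|\mu\|_-^2=\sum_{i\in B}\rho_i^{2-p}\mu_i^2,$$

$$\eta_\tau(r,\lambda)=\max\big\{\tau^{-1}\|r_S\|,\ \tau^{-\nu}\|\lambda_S\|,\ \tau^{-p/2}\|\lambda-g_0(r)\|_-\big\}.$$

The procedure is called only if

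$$\rho_i\ge\beta t\ \text{ for all }i\in B\qquad\text{and}\qquad\eta_t(r^{(0)},\lambda^{(0)})\le\chi. \tag{3.2}$$

Its basic step replaces the graph of $g_0$ by a chord through the origin on $S$, and by a tangent at a given point $c_i$ on $B$:

$$\ell_i(s)=\tau^{p-2}s\quad(i\in S),\qquad\ell_i(s)=g_0(c_i)+g_0'(c_i)(s-c_i)\quad(i\in B).$$

Let $W$ be the diagonal matrix of these slopes. A *trial at* $\tau$ computes the unique feasible pair $(\hat r,\hat\lambda)$ with $\hat\lambda=\ell(\hat r)$. This is the weighted least-squares problem with normal equations

$$AWA^T\hat x=A(Wb-\ell(0)). \tag{3.3}$$

The trial *succeeds* if $\|\hat r_S\|\le\tau$. The procedure in Fig. 2 makes trials at the levels $\tau_j=2^{1-2^j}t$. It renews a tangent only when the original one may no longer be accurate enough.

> *Given $(r^{(0)},\lambda^{(0)})$ centered at $\tau_0=t$ and satisfying* (3.2). *For $j=0,1,\dots$ perform stage $j$:*
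>
> **Step 1** Set $\tau_{j+1}=\tau_j^2/(2t)$ and $R_j=\{i\in B:\rho_i<\beta t^2/\tau_{j+1}\}$. Set $c_i=r_i^{(j)}$ on $R_j$ and $c_i=r_i^{(0)}$ on $B\setminus R_j$.
>
> **Step 2** Make a trial at $\tau_{j+1}$. If it succeeds, call its result $(r^{(j+1)},\lambda^{(j+1)})$ and go to the next stage.
>
> **Step 3** Otherwise set $\tau^+=\tau_j$ and $\tau^-=\tau_{j+1}$, and store $(r^{(j)},\lambda^{(j)})$. With the $c_i$ fixed, repeat $j$ times: make a trial at $\tau=\sqrt{\tau^+\tau^-}$; on success store its result and set $\tau^+\leftarrow\tau$; on failure set $\tau^-\leftarrow\tau$. Return $\tau^+$ and the pair stored last.

FIG. 2. *Procedure* JUMP.

Since $\tau_j/\tau_{j+1}=2^{2^j}$, JUMP returns $\tau^+$ only after a failed trial at $\tau^+/2$.

LEMMA 3.2. *Consider a trial at $\tau\in[\tau_{j+1},\tau_j]$ in stage $j$ of* JUMP.

(a) *If it succeeds, its result is centered at $\tau$, and $|\hat r_i-r_i^{(0)}|\le\rho_i/2$ for $i\in B$.*

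(b) *If $\|\lambda_S^*\|\le\tau^\nu/4$, it succeeds.*

*Proof.* We use induction on $j$, with the hypothesis

$$\eta_{\tau_j}(r^{(j)},\lambda^{(j)})\le\chi,\qquad\|r^{(l+1)}-r^{(l)}\|_+\le D\tau_l^{p/2}\quad(l<j).$$

For $j=0$ this follows from (3.2). Let $\mathcal N_j=\{r:\|r-r^{(j)}\|_+\le D\tau_j^{p/2}\}$.

First we bound the error of the tangents on $\mathcal N_j$. If $r\in\mathcal N_j$, then $\|r-r^{(0)}\|_+\le D\sum_l\tau_l^{p/2}\le3Dt^{p/2}$. Hence, for $i\in B$,

$$|r_i-r_i^{(0)}|\le3D\beta^{-1/2}\rho_i\le\rho_i/2 .$$

In particular, $c_i$ lies in the interval $|s-r_i^{(0)}|\le\rho_i/2$. On this interval

$$g_0'(s)\ge\tfrac23\nu\rho_i^{p-2},\qquad|g_0''(s)|\le4\nu\rho_i^{p-3}. \tag{3.4}$$

Taylor's theorem gives, for $r\in\mathcal N_j$,

$$\|\ell(r)-g_0(r)\|_-\le2\nu\sum_{i\in B}\rho_i^{-p/2}\,\rho_i^{p-2}(r_i-c_i)^2. \tag{3.5}$$

The part of the sum over $R_j$ is at most

$$(\beta t)^{-p/2}D^2\tau_j^p\le2D^2\beta^{-1/2}\tau_{j+1}^{p/2}.$$

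The remaining part is at most

$$(\beta t^2/\tau_{j+1})^{-p/2}\,9D^2t^p\le9D^2\beta^{-1/2}\tau_{j+1}^{p/2}.$$

By the choice of $\beta$,

$$\|\ell(r)-g_0(r)\|_-\le\tau^{p/2}/(2q)\qquad(r\in\mathcal N_j). \tag{3.6}$$

Next we prove a localization property. Let $\varphi$ be either $g_0$ or $\ell$. Suppose that a feasible pair satisfies

$$\lambda_B=\varphi(r)_B,\qquad\|r_S\|\le\tau_j,\qquad\|\lambda_S\|\le\tau_j^\nu .$$

We claim that $r\in\mathcal N_j$. Put $d=r-r^{(j)}$. By (1.3), the induction hypothesis, and (3.6) at $r^{(j)}$,

$$d_B^T\big(\varphi(r)-\varphi(r^{(j)})\big)_B\le2\chi\tau_j^{p/2}\|d\|_++4\chi^2\tau_j^p .$$

Assume that $\|d\|_+>D\tau_j^{p/2}$. Then the right side is at most $3\chi\tau_j^{p/2}\|d\|_+$. Choose $\alpha\in(0,1)$ with $\alpha\|d\|_+=D\tau_j^{p/2}$. By monotonicity and (3.4), the left side is at least

$$d_B^T\big(\varphi(r^{(j)}+\alpha d)-\varphi(r^{(j)})\big)_B\ge\frac{2\alpha}{3q}\|d\|_+^2=4\chi\tau_j^{p/2}\|d\|_+ .$$

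This contradiction proves the claim.

To prove (a), apply the claim with $\varphi=\ell$ to obtain $\hat r\in\mathcal N_j$. By (3.6), $\delta=(\hat\lambda-g_0(\hat r))_B$ satisfies $\|\delta\|_-\le\tau^{p/2}/(2q)$. Thus $\eta_\tau(\hat r,\hat\lambda)\le1$, which advances the induction when the trial is that of Step 2. The gap terms on $S$ vanish. On $B$ we have $\tau\le|\hat r_i|\le\frac32\rho_i$ and $\|2q\delta\|_q\le\|2q\delta\|\le\tau^\nu$. So (2.6) gives

$$G_\tau(\hat r,\hat\lambda)\le\Big(\frac9{16q}+\frac1{2q}\Big)\tau^p\le\tau^p .$$

Under the hypothesis of (b), $|r_i^*|\le\tau$ on $S$, so $\tau^{p-2}|r_i^*|\le|\lambda_i^*|$ there. Hence $\|r_S^*\|\le\tau/4$, and the claim with $\varphi=g_0$ gives $r^*\in\mathcal N_j$. Let $\zeta=\ell(r^*)-\lambda^*$. Then $\hat\lambda-\lambda^*=W(\hat r-r^*)+\zeta$, and (1.3) yields

$$\|W^{1/2}(\hat r-r^*)\|\le\|W^{-1/2}\zeta\|. \tag{3.7}$$

On $S$ we have $|\zeta_i|\le|\lambda_i^*|$. On $B$ we use (3.4) and (3.6). The square of the right side of (3.7) is then at most

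$$\frac{\tau^p}{16}+\frac{3q}2\cdot\frac{\tau^p}{4q^2}\le\frac{\tau^p}4 .$$

Therefore $\|\hat r_S\|\le\|r_S^*\|+\tau/2\le\tau$. □

The next lemma shows that JUMP is called whenever the level is far from the nonzero optimal residuals.

LEMMA 3.3. *Let $(r,\lambda)$ be centered at $t$. Suppose that $K(t)\le1$ and that no $|r_i^*|$ lies in $[t,2\beta t)$. Then*

$$S=\{i:|r_i|\le\chi t\}=\{i:|r_i^*|<t\},$$

*the signs of $r$ and $r^*$ agree outside $S$, and the pair satisfies* (3.2).

*Proof.* Let $d=r-r^*$. By (2.8), $\sum_iM_i^{p-2}d_i^2\le288qt^p\le\chi t^p/9$. If $M_i\ge\chi t$, it follows that $|d_i|\le M_i/3$. In that case $r_i$ and $r_i^*$ have the same sign, and both have modulus at least $2M_i/3$. This proves the first two assertions and shows that $|r_i|\ge\beta t$ on $B$.

On $S$ we have $M_i\le\chi t$, so $\|d_S\|\le\chi t/3$. Also $\|r_S^*\|^2\le K(t)t^2$. Hence $\|r_S\|\le(1+\chi/3)t$. Applying (2.5) and (2.3) with $z=g_t^{-1}(\lambda_i)$ gives

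$$\sum_i\max\{|r_i|,t\}^{2-p}(\lambda_i-g_t(r_i))^2\le8q\,G_t(r,\lambda)\le8qt^p .$$

Thus $\|\lambda-g_0(r)\|_-\le\sqrt{8q}\,t^{p/2}$ and $\|\lambda_S\|\le(1+\chi/3+\sqrt{8q})t^\nu$. So $\eta_t(r,\lambda)\le\chi$. □

A trial can be much cheaper than a full solve. As in regularized least squares [8], one reduction to banded form serves all values of $\tau$.

LEMMA 3.4. *A call of* JUMP *can be carried through stage $j$, including Step 3 if it occurs, in $O\big(mn^2+n^2\sum_{l\le j}(1+|R_l|)\big)$ operations.*

*Proof.* On entry form

$$X=\sum_{i\in B}g_0'(r_i^{(0)})a_ia_i^T,\qquad Y=\sum_{i\in S}a_ia_i^T .$$

Form also the corresponding two parts of the right side of (3.3), and the coefficients of $\|r_S\|^2$ as a quadratic function of $x$. The matrix $X+Y$ is positive definite. A Cholesky factorization and a Householder reduction produce $Q$ such that $Q^T(X+Y)Q=I$ and $Q^TYQ$ is tridiagonal. All this costs $O(mn^2)$. Afterwards, a system with matrix $X+\tau^{p-2}Y$ costs $O(n^2)$ for any $\tau>0$.

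Place the $\rho_i$, $i\in B$, in a binary heap at cost $O(m)$. Then $R_l$ can be listed with $O(1+|R_l|)$ comparisons, and each required $r_i^{(l)}$ costs $O(n)$.

In stage $l$, system (3.3) differs from the initial one only in $\tau$ and in the terms indexed by $R_l$. We solve it by the Sherman–Morrison–Woodbury formula if $|R_l|\le n$, and directly otherwise. The cost is $O((1+|R_l|)n^2)$, including the test for success.

On reaching Step 3, repeat the initial reduction with the current tangents. The $j$ remaining trials then cost $O(n^2)$ each. Pairs are represented by $\hat x$ and the lines $\ell_i$, and are expanded only on return. □

The complete method, which we call SNJ (smoothed Newton with jumps), is given in Fig. 3.

> **Step 0** Let $r$ be the ordinary least-squares residual. Set $t_0=\|r\|_\infty$, $\lambda=t_0^{p-2}r$, and $k=0$.
>
> **Step 1** If the current pair satisfies (3.2) at $t_k$, call JUMP, and let $t_k'$ be the level it returns. Otherwise set $t_k'=t_k$.
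>
> **Step 2** Set $t_{k+1}=t_k'/2$. Call REDUCE at this level until the pair is centered. Set $k\leftarrow k+1$ and go to Step 1.

FIG. 3. *The* SNJ *Algorithm.*

The initial pair is feasible and has gap zero. Also $t_0\le\|r\|\le\|r^*\|\le\|r^*\|_p$.

Steps 1 and 2 form an *outer iteration*. The *iterates* of SNJ are the pairs that begin outer iterations and the pairs $(r^{(j)},\lambda^{(j)})$, $j\ge1$, of JUMP. Each iterate is centered at its level, and each level is at most half the preceding one. By (2.7), the level provides a computable error bound.

## 4. Convergence properties

We first prove global convergence, then bound the work, and finally establish the local rate. Only the assumptions stated with (1.1) are used in the three theorems.

THEOREM 4.1. SNJ *completes only $O(m)$ outer iterations. It then enters a call of* JUMP *that never returns, and in this call $S=\{i:r_i^*=0\}$. The iterates converge to $(r^*,\lambda^*)$, and the corresponding points $x$ converge to $x^*$.*

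*Proof.* We claim that every completed outer iteration $k$ satisfies at least one of the following:

(i) $K(t_k)>1$;

(ii) some $|r_i^*|$ lies in $[t_k,2\beta t_k)$;

(iii) some $|r_i^*|$ lies in $[t_{k+1},t_k)$;

(iv) $K(t_{k+1})>1/16$.

Suppose that (i) and (ii) fail. By Lemma 3.3, JUMP is called with $S=\{i:|r_i^*|<t_k\}$. Since it returns, a trial at $t_{k+1}$ has failed. By Lemma 3.2(b), $\sum_{i\in S}(|r_i^*|/t_{k+1})^{2\nu}>1/16$. Unless (iii) holds, this sum is $K(t_{k+1})$, which proves the claim.

By (2.1), cases (i) and (iv) occur at most $34qm$ times in total. Case (ii) occurs at most $m(2+\log_2\beta)$ times, and case (iii) at most $m$ times.

Step 2 always terminates by Lemma 3.1, so some call of JUMP never returns. In that call $\tau_j\to0$. By (2.7), and since $\psi$ is strictly convex with bounded level sets, the points $x$ converge to $x^*$. From $\|r_S^{(j)}\|\le\tau_j$ for $j\ge1$ we get $r_S^*=0$. Lemma 3.2(a) gives $|r_i^*|\ge\rho_i/2>0$ on $B$. Finally, $\eta_{\tau_j}(r^{(j)},\lambda^{(j)})\le\chi$ implies $\lambda^{(j)}\to\lambda^*$. □

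*Remark.* The proof applies to any centered initial pair. An arbitrary starting point may therefore be used, since $(r,0)$ is centered at $\|r\|$.

THEOREM 4.2. *Let $L\ge2$.* SNJ *produces an iterate of level at most $2^{-L}\|r^*\|_p$ within*

$$O\big(mn^2\,[\,m^\kappa\min\{L,m\}^{1-\kappa}+\log L\,]\big)$$

*operations. If $L\le m$, it has by then solved $O(m^\kappa L^{1-\kappa})$ weighted least-squares problems, trials included. For $L=\log_2(2m/\epsilon)$ with $0<\epsilon<1$, this iterate satisfies $\psi(x)\le(1+\epsilon)\psi^*$.*

*Proof.* The last assertion follows from (2.7). Consider the computation up to the first iterate of the required level, and let $J$ be the number of outer iterations begun. Each of them starts at a level above $2^{-L}t_0$. Together with Theorem 4.1 this gives $J=O(\min\{L,m\})$.

By Lemma 3.1, Hölder's inequality, and (2.1), the number of solves in REDUCE is at most a constant times

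$$\sum_k(1+K(t_k'))^\kappa\le J^{1-\kappa}(J+2qm)^\kappa=O(m^\kappa\min\{L,m\}^{1-\kappa}).$$

This bound also covers the $J$ terms $O(mn^2)$ from Lemma 3.4.

It remains to count the stages of JUMP. Stage $j$ is begun only if $\tau_j>2^{-L}t_0$, and hence only if $2^j<L+1$. So $O(\log L)$ values of $j$ occur. It suffices to prove, for each fixed $j$, that

$$\sum(1+|R_j|)=O(m), \tag{4.1}$$

where the sum is over all calls that begin stage $j$.

If the call in iteration $k$ begins stage $j$, then $t_{k+1}\le\tau_j/2=2^{-2^j}t_k$ whenever $t_{k+1}$ exists. Thus the numbers $\log_2t_k$ of the calls in (4.1) are at least $2^j$ apart.

Call an index $i\in R_j$ *regular* in such a call if $|r_i^{(0)}-r_i^*|\le\rho_i/2$. For a regular index, (3.2) and the definition of $R_j$ give

$$\tfrac12\beta t_k\le|r_i^*|\le2^{2^{j+1}}\beta t_k .$$

This confines $\log_2t_k$ to an interval of length at most $3\cdot2^j$ that depends only on $i$ and $j$. Each index is therefore regular in at most four of the calls.

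For any other $i\in R_j$, the difference $d_i=r_i^{(0)}-r_i^*$ satisfies $|d_i|>\rho_i/2\ge t_k$ and $M_i\le3|d_i|$. Such an index contributes at least $t_k^p/3$ to the sum in (2.8). So there are at most $432q(1+K(t_k))$ of them in the call. The left side of (4.1) is thus at most

$$J+4m+432q(J+2qm)=O(m),$$

and the operation count follows.

Finally, a call whose last stage is $j$ makes at most $2j+1\le2\cdot2^j$ trials. Before the last outer iteration we have $2^j\le\log_2(t_k/t_{k+1})$, and these numbers sum to at most $L$. In the last one, $2^j<L+1$. Hence there are $O(L)$ trials, which is $O(m^\kappa L^{1-\kappa})$ for $L\le m$. □

Let $r_{\min}$ be the smallest nonzero $|r_i^*|$, and put $L_*=\log_2(4\|r^*\|_p/r_{\min})$.

THEOREM 4.3. *After $O(mn^2(m+\log L_*))$ operations, each further iterate of* SNJ *is obtained from one weighted least-squares problem. From then on, in a fixed norm $\|\cdot\|_*$ on $\Re^m$,*

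$$\|r^{(j)}-r^*\|_*\le\tfrac16,\qquad\|r^{(j+1)}-r^*\|_*\le3\,\|r^{(j)}-r^*\|_*^2 .$$

*In particular, the points $x$ converge Q-quadratically to $x^*$.*

*Proof.* Let $t_*=r_{\min}/(2\beta)$. Lemma 3.3 applies to every pair centered at a level $\tau\le t_*$. It shows that $\{i:|r_i|\le\chi\tau\}$ is the zero set of $r^*$. If such a pair begins an outer iteration, JUMP is called with $\lambda_S^*=0$. If it results from a successful trial, the current call has $\lambda_S^*=0$. By Lemma 3.2(b), no trial of such a call fails.

Consequently, all iterates of level at most $t_*$ belong to the final call, and every completed outer iteration has $t_k'>t_*$. The final call is not in iteration $0$, where $S$ contains all indices. Its entry level therefore satisfies $t>t_*/2$.

In the final call $\rho_i\le2\|r^*\|_p$ on $B$. Hence $R_j=B$ as soon as

$$\tau_j\le\frac{r_{\min}^2}{32\beta\|r^*\|_p}.$$

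This level is below $t_*$. Theorem 4.2 with $L=2L_*+O(1)$ bounds the work needed to reach it.

Let $T=\min_{i\in B}\rho_i\ge\beta t$, and define

$$\|d\|_*^2=T^{-p}\|d\|_+^2+T^{-2}\|d_S\|^2 .$$

The proof of Lemma 3.2(b) shows that $r^*\in\mathcal N_j$. Hence, for $j\ge1$, $\|r^{(j)}-r^*\|_*\le D\beta^{-1/2}+\beta^{-1}\le1/6$.

Now apply (3.7) to the trial of stage $j$. Since $r_S^*=\lambda_S^*=0$ and the chords pass through the origin, $\zeta_S=0$. Since $c_i=r_i^{(j)}$ on all of $B$, (3.5) gives $\|\zeta\|_-\le2\nu T^{-p/2}\|r^{(j)}-r^*\|_+^2$. The slopes obey (3.4) on $B$ and are at least $T^{p-2}$ on $S$. Therefore

$$\sqrt{\frac{2\nu}3}\;T^{p/2}\|r^{(j+1)}-r^*\|_*\le\sqrt{\frac3{2\nu}}\;2\nu\,T^{p/2}\|r^{(j)}-r^*\|_*^2,$$

which is the stated inequality. Because $A$ has rank $n$, the map $x\mapsto\|A^Tx\|_*$ is a norm. □

For integer data we can bound $L_*$ by the following result [12, Thm. 1]. Let a subset of $\Re^k$, $k\ge2$, be defined by $l$ polynomial equations and weak inequalities. Suppose that the degrees are at most an even number $d$ and that the coefficients are integers of modulus at most $U$. Minimize a polynomial obeying the same bounds over a compact connected component of the set. Then the minimum is zero or has modulus at least

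$$\underline r=\big(2^{4-k/2}\max\{U,2k+2l\}\,d^k\big)^{-k2^kd^k}.$$

COROLLARY 4.4. *Let $p\in(1,2)$ be a fixed rational number, and let $A$ and $b$ have integer entries of modulus at most $U\ge4$. Within $O(mn^2(m+\log\log U))$ operations,* SNJ *reaches the quadratic phase of Theorem* 4.3 *and determines $\operatorname{sgn}(r_i^*)\in\{-1,0,1\}$ for every $i$.*

*Proof.* Write $p-1=c/c'$ with positive integers $c<c'$. Choose $\sigma_i=\pm1$ with $\sigma_ir_i^*\ge0$. The system

$$z\ge0,\qquad a_i^Tx-b_i=\sigma_iz_i^{c'}\quad(1\le i\le m),\qquad\sum_i\sigma_iz_i^ca_i=0$$

expresses optimality of $x$, so it has exactly one solution $(x,z)$. Apply the quoted result to the polynomial $z_i^{c'}$, with $k=m+n$, $l=2m+n$, and $d=2c'$. It gives $r_{\min}\ge\underline r$, where $\log(1/\underline r)\le2^{O(m)}\log U$. Also $\|r^*\|_p\le\|b\|_p\le mU$. Hence $\log L_*=O(m+\log\log U)$.

By Theorem 4.2, the same order of work produces an iterate of level $\tau\le\underline r/(2\beta)$. By Lemma 3.3, $r_i^*=0$ exactly when $|r_i|\le\chi\tau$, and the other signs are those of $r$. □

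## 5. Two examples

The first example shows why a bound that is linear in $L$ does not suffice for Corollary 4.4. Take $p=3/2$ and the constant $x_0=1$. Let the $3n$ residuals be $x_j$ and $d_j\pm3$, where $d_j=x_{j-1}-x_j$ and $1\le j\le n$. The optimality conditions are

$$I(d_j)=\sum_{l\ge j}g_0(x_l),\qquad I(d)=g_0(d+3)+g_0(d-3).$$

The function $I$ is odd and increasing. If $x_n\le0$, backward induction gives $x_0\le0$, which is false. So $x_n>0$, and the same induction gives $1>x_1>\dots>x_n$. On $[0,1]$ we have $I(d)\le d/\sqrt2$, whence $x_j\le x_{j-1}^2/2$. Thus

$$0<x_n^*\le2^{1-2^n}.$$

All data are integers of modulus at most 3, yet exponentially many digits are needed to distinguish this residual from zero.

The second example concerns the term $\log\log(1/\epsilon)$. It uses a Galois argument in the manner of Bajaj [3].

PROPOSITION 5.1. *Let $\psi(x)=|x|^{6/5}+|x-1|^{6/5}+|x-3|^{6/5}$. Fix finite sets of rational constants and rational exponents. There is a constant $C$ such that every real $x$ obtained from these constants by $N\ge1$ arithmetic operations and powers with these exponents satisfies $\psi(x)-\psi^*\ge\exp(-C^N)$.*

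*Proof.* The optimal multipliers $\lambda_1,\lambda_2,\lambda_3$ sum to zero, and their fifth powers are $x^*$, $x^*-1$, and $x^*-3$. Hence $\lambda_2\ne0$ and $2\lambda_1^5-3\lambda_2^5+\lambda_3^5=0$. So $y=-\lambda_3/\lambda_2$ is a root of

$$2(y-1)^5-3-y^5=y^5-10y^4+20y^3-20y^2+10y-5 .$$

This polynomial is irreducible by Eisenstein's criterion at 5. Modulo 11 it equals $(y-2)(y-6)(y+1)(y^2-3y+6)$, and the last factor is irreducible. Its Galois group is therefore transitive and contains a transposition, so it is $S_5$. Thus $y$, and hence $x^*$, cannot be expressed by radicals. In particular $x\ne x^*$.

Let $h$ be the absolute logarithmic height. It satisfies $h(s\pm z)\le h(s)+h(z)+\log2$, $h(sz)\le h(s)+h(z)$, and $h(s^c)=|c|h(s)$ for rational $c$. Moreover $|s|\ge\exp(-\deg(s)h(s))$ for algebraic $s\ne0$ [4, §1.5]. The degree and height of $x-x^*$ are thus at most exponential in $N$, so $|x-x^*|\ge\exp(-C_1^N)$ for some $C_1$. Since $\psi(x)-\psi^*$ is at least a positive multiple of $\min\{1,|x-x^*|^2\}$, the assertion follows. □

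For rational $p$, the iterates of SNJ are produced by operations of this kind. For such methods, with $\epsilon$ used only in a stopping test, the dependence on $\epsilon$ in (1.2) is therefore optimal at $p=6/5$.

## 6. Conclusions

For each fixed $1<p<2$ we have given a method that converges globally and Q-quadratically without the two nondegeneracy conditions of [14]. Zero residuals do no harm because a chord through the origin models them exactly. The slow steps occur near the magnitudes of the nonzero optimal residuals, and together they cost $O(m)$ least-squares solves. The gaps between these magnitudes cost the equivalent of $O(m+\log\log(1/\epsilon))$ dense solves in total.

The results are theoretical. The constants have not been optimized, rounding errors have not been analyzed, and no numerical experiments were performed. We do not know whether the overhead $O(m)$ can be replaced by a polynomial in $n$ and $\log m$, or what form of the bound holds uniformly as $p\to1$.
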